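# Parsing Preserving Generalization Is Exponentially Hard to Learn from Sentences

Claude

*Autonomous unpublished manuscript*

## Abstract

We study grammar induction when the learner has the lexicon, one representative example per rule, and a lattice of grammars that preserve the parsing of these examples. The learner may ask whether any sentence is grammatical and may request counterexamples to any hypothesis. We prove that, under subexponential versions of standard cryptographic assumptions, learning an unambiguous target of size $N$ still takes time $2^{N^{\Omega(1)}}$. The proof rests on an unconditional construction of two deterministic real-time parsers with disjoint languages. Together they compute a given branching program on repeated copies of its input, and accept any inconsistent repetition with exponentially small error. The lower bound therefore also holds for disjoint unions of two deterministic context-free languages.

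## 1 Introduction

Annotated data are expensive, while judgments about whole sentences are cheap. A basic question in grammar induction is how much of the former can be replaced by the latter. Muresan [Mur] organizes the search space for Lexicalized Well-Founded Grammars (LWFGs) as a lattice of grammars that preserve the parsing of a set $E_R$ of representative examples, one per rule. She proves that a grammar satisfying her conformity assumption can be learned from $E_R$ and a sublanguage $E_\sigma$ (see also [MR07]). The set $E_\sigma$ consists of phrases together with their categories. One would like to annotate only $E_R$, and let sentences decide how far each rule should be generalized.

Several results make this plausible for unambiguous targets. Deterministic finite automata are learnable in polynomial time from a representative sample and membership queries [Ang81], or from membership and equivalence queries [Ang87]. The second result extends to unambiguous finite automata [BV96], and unambiguity also helps for Büchi automata [AAF20]. Context-free grammars are learnable when queries can mention nonterminals, in Chomsky normal form [Ang87], or tree structure [Sak90].

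The closest negative result is due to Angluin and Kharitonov [AK95]. They show that nondeterministic automata and context-free grammars are cryptographically hard to learn with membership queries. As in [PW90], the target reads many copies of an input. Queries are made useless by accepting every string in which two copies disagree. Guessing the disagreement makes the target ambiguous, and removing ambiguity can cost exponential size even for finite languages [MV24]. Their learner also receives no representative examples.

We prove a lower bound with three features.

1. The learner knows $E_R$, with categories, and an unambiguous grammar from which the unambiguous target is obtained by parsing preserving generalization steps. Only the choice of steps is unknown.
2. The bound is $2^{N^{\Omega(1)}}$, for hypotheses of any form. Exhaustive search takes time $2^{O(N)}$.
3. Without the representative examples, the bound holds for a disjoint union of just two deterministic real-time languages over $\{0,1\}$.

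We use two classical devices: random parity checks, and the division of consecutive reversed blocks between two pushdown machines [Har67]. The main additional idea is to make the machines *merge*. The machine that first notices an inconsistency takes over the role of the other, and rebuilds the data it lacks from samples kept on its stack. Exactly one of the two then changes role an odd number of times, and that one accepts.

Section 2 gives the definitions. Section 3 proves the merging property, and Section 4 derives the two parsers. Section 5 places them in a lattice whose representative examples are independent of the target. The lower bound is proved in Section 6, and Section 7 concludes.

## 2 Grammars and Representative Examples

We need only context-free LWFGs, whose semantic molecules record just the category. Lexical rules rewrite a preterminal as a word. All other rules have a nonempty string of nonterminals on the right.

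**Definition 1.** A *syntagma* of a grammar is a pair $(w,A)$ such that the nonterminal $A$ derives the string $w$. The grammar is *unambiguous* if every syntagma has exactly one derivation tree.

**Definition 2** [Mur]. A *representative example set* $E_R$ consists of one syntagma for each non-lexical rule. Its derivation starts with that rule and has minimum height among the derivations that do so.

**Definition 3** [Mur]. Given a rule $B\to\beta$, a *generalization step* replaces a rule $A\to\alpha\beta\gamma$ by $A\to\alpha B\gamma$. It is *parsing preserving* if both rules derive the representative example of the replaced rule.

**Definition 4.** A *parser* is a deterministic real-time pushdown automaton with input alphabet $\{0,1\}$ and stack alphabet $\{0,1\}$, above a bottom marker $Z$. At each step it reads one symbol and sees the top of the stack. It then changes state and performs one of the operations push 0, push 1, pop, stay. Popping $Z$ has no effect. The parser starts in state $q_0$ and accepts if it ends in state $q_+\neq q_0$.

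A *branching program* is an acyclic graph with a source. Each inner node tests a Boolean variable and has one outgoing edge per value, and each sink is labelled 0 or 1.

**Definition 5.** Consider a keyed family of functions $\{0,1\}^\nu\to\{0,1\}$, each computed by a branching program of size $\nu^{O(1)}$.

- *Assumption P* states that, for some such family, no polynomial-time oracle algorithm distinguishes a random member from a random function with advantage $1/20$ for all large $\nu$.
- *Assumption S* states the same for time $2^{\nu^\delta}$, for some $0<\delta<1$.

Naor and Reingold [NR04] construct pseudorandom functions with polynomial-size, constant-depth threshold circuits, assuming either the decisional Diffie–Hellman assumption or the hardness of factoring Blum integers. Such circuits have polynomial-size branching programs. Thus either assumption gives P, and its subexponential version gives S. These assumptions are used only in Section 6.

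## 3 Two Scanners That Merge

Fix $m\ge2$, and put $\ell=(m+2)m^2$ and $k=m\ell+m$.

**Definition 6.** A *text* is a sequence $w=w_1\cdots w_k$ of blocks of $m$ bits. Block $w_j$ is read in *round* $j$ and has one bit $w_j(c)$ of each *class* $c\in\{1,\dots,m\}$. Odd blocks list the classes in increasing order, and even blocks list them in decreasing order. Class $c$ is *guarded* in the rounds $(c-1)\ell<j\le c\ell$, and *active* in the rounds $j>c\ell$.

**Definition 7.** A text is *seeded* if, for each $c$, the bit $w_j(c)$ has the same value $x_c$ in all rounds in which $c$ is guarded. A *fault* in round $j$ is an active class $c$ with $w_j(c)\ne w_{j-1}(c)$. A seeded text without faults is *consistent*, and $x=(x_1,\dots,x_m)$ is its *value*.

At most one class is guarded at a time, so a small finite control can test whether a text is seeded. If a seeded text has no fault before round $p$, then

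$$w_j(c)=x_c\qquad\text{for } (c-1)\ell<j<p. \tag{1}$$

The *sample* of round $j$ is the bit $z_j=w_j(c)$, where $c\equiv j \pmod m$.

We define two scanners, numbered $i=1,2$. The stack of each has a lower part, the *reservoir*, which holds samples. Its upper part, the *hand*, holds a suffix of one block. Reservoir heights are counted from 1 at the bottom. Samples wait in the finite control until they are pushed.

```
Procedure Scan(i)
  holding ← false
  if i = 2 then read w_1 and push z_1 on the reservoir
  for j ← i to k do
    if not holding then
      read w_j and push it as the hand;  holding ← true
    else                                          /* checking round */
      for each class c, in the order of block j, do
        read w_j(c);  v_j(c) ← Recall(c)
        if c is active and v_j(c) ≠ w_j(c) then   /* switch */
          v_j(c') ← Recall(c') for each remaining class c', in order
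          push z_{j-1} on the reservoir
          push w_j(c) and the rest of w_j as the new hand
          continue with round j+1
      push z_{j-1}, z_j on the reservoir;  holding ← false

Function Recall(c)
  if the hand is nonempty then pop one bit and return it
  if the reservoir has fewer than m bits then return 0
  pop m reservoir bits and return the one whose height is ≡ c (mod m)
```

Consecutive blocks have opposite orders, so a bit that `Recall(c)` takes from the hand is $w_{j-1}(c)$. Until its first switch, a scanner therefore has $v_j=w_{j-1}$ in every checking round. Until then, scanner 1 checks in the even rounds and scanner 2 checks in the odd rounds from 3 on. In particular, neither switches on a text without faults. Appendix A traces a run with faults.

**Lemma 1.** *Let $j>\ell$ be a checking round of a scanner that has switched at most $m+1$ times before round $j$. In this round `Recall` never finds the reservoir too short, and every reservoir bit that it pops has height greater than $j-\ell$.*

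*Proof.* At the start of the round, exactly the samples $z_1,\dots,z_{j-2}$ have been pushed. Reservoir bits are requested only in a round that follows a switch, and at most $m^2$ are requested in such a round. After all requests through round $j$, the height is therefore at least $j-2-(m+1)m^2\ge j-\ell>0$. □

**Lemma 2.** *Let a seeded text have its first fault in round $p$. Let $A$ be the scanner that checks in round $p$, and let $B$ be the other. Suppose that at least one of them switches at most $m$ times in all. Then:*

1. *after round $p$ they have the same checking rounds, and in these rounds they recall the same bits for all active classes;*
2. *$A$ switches exactly once more than $B$.*

*Proof.* Note that $p>\ell$ and that neither scanner switches before round $p$. In round $p$, scanner $A$ switches and $B$ records. Both then have the reservoir $z_1\cdots z_{p-1}$. The hand of $B$ is all of $w_p$. The hand of $A$ is the suffix of $w_p$ that begins at its first fault.

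We prove by induction on $j>p$ that the scanners agree in round $j$ as in item 1, that both or neither switch in it, and that the following holds at its end.

> (∗) They have the same hand and the same value of `holding`. Their reservoirs are $z_1\cdots z_y\,\alpha$ and $z_1\cdots z_{y'}\,\alpha$, for a common string $\alpha$ and some $y,y'<p$ with $y\equiv y'\pmod m$.

Call the part of a reservoir below $\alpha$ its *old part*. At the end of round $p$, the whole reservoir is old.

By induction, $A$ has switched exactly once more than $B$ before round $j$. Hence each has switched at most $m+1$ times, and Lemma 1 applies. Suppose that `Recall(c)`, with $c$ active in round $j$, returns a bit of the old part. This bit is $z_u$, where its height $u$ satisfies

$$u\equiv c \pmod m,\qquad (c-1)\ell<j-\ell<u<p .$$

By (1), it equals $x_c$.

Consider $j=p+1$, a checking round for both scanners. Scanner $B$ recalls $w_p(c)$ for every $c$, and so does $A$ for the classes in its hand. Let $c$ be any other class that is active in round $p+1$. Then $A$ recalls $x_c$. In round $p$ this class was either guarded, or active and located before the first fault. In both cases $w_p(c)=x_c$.

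So the scanners agree on all active classes. They switch at the same bit or not at all, and they push the same bits. Before pushing, $A$ has removed a multiple of $m$ bits from its old part. This gives (∗).

Now let $j>p+1$. A recording round clearly preserves (∗). In a checking round, the scanners take the same bits from their hands. Their reservoir heights are congruent modulo $m$, so each later call to `Recall` selects a bit at the same distance from the top in both reservoirs. Either it is the same bit of $\alpha$, or both bits are old. In the second case, both equal $x_c$ if $c$ is active. Again the scanners make the same decision, pop equally many bits and push the same bits, so (∗) is preserved. □

## 4 Disjoint Deterministic Parsers

Lemma 2 handles runs with few switches. Runs with many switches will be caught by random parity checks.

**Definition 8.** A *key* is a sequence $\rho=(\rho_2,\dots,\rho_k)$, where $\rho_j$ is a linear form over $\mathbb F_2$ in the classes active in round $j$. A *random key* has independent, uniformly distributed forms. A scanner raises an *alarm* if, for some $j\ge2$,

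(a) $\rho_j(w_{j-1})\ne\rho_j(w_j)$, or

(b) it checks in round $j$ and $\rho_j(v_j)\ne\rho_j(w_j)$.

Alarms do not affect Procedure `Scan`.

**Lemma 3.** *Under the hypotheses of Lemma 2, for every key, both scanners raise an alarm or neither does. On any fixed text, a scanner that switches at least $m$ times raises an alarm with probability at least $1-2^{-m}$ over a random key.*

*Proof.* Test (a) is common to the two scanners. In a checking round $j\le p$ we have $v_j=w_{j-1}$, so test (b) repeats test (a). For $j>p$, test (b) has the same outcome for both by Lemma 2.

For the second claim, note that the vectors $v_j$ do not depend on the key. In a round with a switch, $v_j$ and $w_j$ differ in an active class, so test (b) raises an alarm with probability $1/2$. Different rounds use independent forms. □

Let $h$ be a branching program with variables $x_1,\dots,x_m$ and at most $m$ nodes. We run $h$ on the last $m$ blocks of a text, starting at the source. Whenever the current node tests $x_c$ and a bit of class $c$ is read, we follow the edge for that bit. Each block causes at least one move until a sink is reached. We call the label of this sink the *readout*. For a consistent text with value $x$, the readout is $h(x)$.

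**Definition 9.** Machine $M_i$ runs scanner $i$.

- $M_1$ accepts if the text is not seeded, or the readout is 1, or it raises an alarm, or its number of switches is odd.
- $M_2$ accepts if the text is seeded, the readout is 0, it raises no alarm, and its number of switches is odd and at most $m$.

A scanner performs at most $m^2+2$ stack operations per bit of text. To make the machines real-time, we follow each bit of the text by $2m^2$ filler bits, whose values are ignored. The inputs then have length $n=km(2m^2+1)$, and both machines reject all other lengths.

The finite control stores:

- the input position, and the heights of the hand and the reservoir;
- the counters needed for the calls to `Recall`;
- the current node of $h$, and the number of switches;
- a constant number of bits for the current text bit, the pending samples, the guarded class, the parity checks and the flags.

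Thus $M_1$ and $M_2$ are parsers on a common state set $Q_m$ of size $m^{O(1)}$. This set depends only on $m$. The program $h$ and the key affect only the transition tables.

Let $I_h$ be the set of all strings in $\{0,1\}^n$ except those whose text is consistent with a value $x$ such that $h(x)=0$.

**Theorem 1.** *For every key, $L(M_1)$ and $L(M_2)$ are disjoint. Their union agrees with $I_h$ on all strings whose length differs from $n$ or whose text is consistent. On any other fixed string, it agrees with $I_h$ with probability at least $1-2^{-m}$ over a random key.*

*Proof.* Suppose that $M_2$ accepts. The text is seeded and its readout is 0. Scanner 2 has switched, so there is a fault, and it has switched at most $m$ times. By Lemmas 2 and 3, scanner 1 switches an even number of times and raises no alarm. Hence $M_1$ rejects.

On a consistent text there are no switches and no alarms. So $M_2$ rejects, and $M_1$ accepts exactly when $h(x)=1$.

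It remains to consider inconsistent texts, all of which belong to $I_h$. If the text is not seeded or its readout is 1, then $M_1$ accepts. Otherwise there are two cases.

- Scanner 1 switches at least $m$ times. Then $M_1$ accepts with probability at least $1-2^{-m}$, by Lemma 3.
- Scanner 1 switches fewer than $m$ times. By Lemma 2, both scanners switch at most $m$ times, and exactly one of the two counts is odd. By Lemma 3, both raise an alarm or neither does. If both do, $M_1$ accepts. If neither does, the machine with the odd count accepts. □

## 5 A Lattice of Parsing Preserving Grammars

Under the usual conversion of a parser into a grammar, the representative examples could disclose its transitions. We avoid this by adding *marker words*, which exercise the rules without consulting the transition table. We must also ensure that sentences mixing markers and bits disclose nothing.

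Fix a state set $Q$, and let $\hat Q=Q\times\{1,2\}$. We call the second component the *colour*. The words $0$, $1$ and the end marker $\dashv$ have preterminals $B_0$, $B_1$ and $B_\dashv$. These and the start symbol $S$ are shared. All other symbols and rules below come in two disjoint copies, $i=1,2$.

**Words.** For $a\in\{0,1,*\}$, $r\in\hat Q$ and each stack operation $o$, there is a marker word $d_{a,r,o}$ with its own preterminal $D_{a,r,o}$. For $a\ne *$, there is also a nonterminal $C_{a,r,o}$, with rules

$$C_{a,r,o}\to D_{a,r,o},\qquad C_{a,r,o}\to B_a .$$

**Transitions.** A *transition* is any tuple $t=(q,\gamma,a,r,o)$ with $q\in\hat Q$, $\gamma\in\{0,1,Z\}$, and $a,r,o$ as above. It has a nonterminal $T_t$, with the single rule

$$T_t\to D_{a,r,o}. \tag{2}$$

**Phrases.** For $q,f\in\hat Q$, there are nonterminals $\langle q,\gamma,f\rangle$ and, when $\gamma\ne Z$, $[q,\gamma,f]$. We include the rules $\langle f,\gamma,f\rangle\to B_\dashv$. For each transition $t=(q,\gamma,a,r,o)$ and all $f,g\in\hat Q$, we include the following rules whenever their symbols exist.

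| Operation $o$ | Rules |
|---|---|
| pop, with $\gamma\ne Z$ | $[q,\gamma,r]\to T_t$ |
| stay, or pop with $\gamma=Z$ | $[q,\gamma,f]\to T_t\,[r,\gamma,f]$ |
| | $\langle q,\gamma,f\rangle\to T_t\,\langle r,\gamma,f\rangle$ |
| push $\beta$ | $[q,\gamma,f]\to T_t\,[r,\beta,g]\,[g,\gamma,f]$ |
| | $\langle q,\gamma,f\rangle\to T_t\,[r,\beta,g]\,\langle g,\gamma,f\rangle$ |
| | $\langle q,\gamma,f\rangle\to T_t\,\langle r,\beta,f\rangle$ |

**Start rules.**

$$
\begin{aligned}
S&\to\langle (q_0,1),Z,(q_+,1)\rangle,\\
S&\to\langle (q_0,1),Z,(q,2)\rangle &&(q\in Q),\\
S&\to\langle (q_0,2),Z,(q,1)\rangle &&(q\in Q,\ q\ne q_+).
\end{aligned}\tag{3}
$$

**Definition 10.** Let $\mathcal T$ be the set of transitions of both copies with $a\ne *$. For $K\subseteq\mathcal T$, the grammar $G_K$ is obtained by replacing rule (2) with $T_t\to C_{a,r,o}$ for each $t\in K$. Ordered by inclusion of $K$, these grammars form a Boolean lattice $\mathcal L(Q)$.

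Each replacement is one generalization step, using the rule $C_{a,r,o}\to D_{a,r,o}$. All grammars in $\mathcal L(Q)$ have the same size, which is $|Q|^{O(1)}$.

We now assign a string $\omega(X)$ to each nonterminal $X\ne S$. A preterminal is assigned its word, and

$$
\begin{aligned}
\omega(C_{a,r,o})=\omega(T_{(q,\gamma,a,r,o)})&=d_{a,r,o}, &\qquad \omega([q,\gamma,f])&=d_{*,f,\mathrm{pop}},\\
\omega(\langle f,\gamma,f\rangle)&={\dashv}, & \omega(\langle q,\gamma,f\rangle)&=d_{*,f,\mathrm{stay}}\,{\dashv}\quad(q\ne f).
\end{aligned}
$$

Let $E_R$ contain the syntagma $(\omega(X_1)\cdots\omega(X_s),A)$ for each non-lexical rule $A\to X_1\cdots X_s$. Each example has at most four words. The set $E_R$ is the same for every $K$, so all the steps in Definition 10 are parsing preserving.

**Lemma 4.** *$E_R$ is a representative example set of every unambiguous $G_K$.*

*Proof.* It suffices to show that $\omega(X)$ has a derivation of minimum height among all derivations from $X$. A preterminal has height 1, and all derivations from $C_{a,r,o}$ have height 2. All derivations from $T_t$ have height 3 if $t\in K$, and height 2 otherwise. The string $\omega(\langle f,\gamma,f\rangle)$ has height 2, the least possible.

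Every rule of any other phrase nonterminal contains some $T_t$, so its derivations have height at least 3. The string $\omega(X)$ attains this height, because it uses a transition with $a=*$, which is never in $K$. □

The rules used in these derivations are ordered and non-recursive when nonterminals are ranked by their minimum height, with $S$ on top. Thus $G_K$ is well-founded in the sense of [Mur].

Let $U$ be the set of strings of bits and markers that contain at least one marker, with all their markers from the same copy.

**Theorem 2.** *Let $M_1,M_2$ be parsers on the state set $Q$ with disjoint languages. There is a set $K\subseteq\mathcal T$ such that $G_K$ is unambiguous and*

$$L(G_K)=\bigl(L(M_1)\cup L(M_2)\cup U\bigr)\,{\dashv}.$$

*Proof.* Extend $M_i$ to a deterministic machine $\hat M_i$ on $\hat Q$. On a bit it acts as $M_i$ and keeps its colour. On a marker $d_{a,r,o}$ of copy $i$, it enters state $r$ and performs $o$. Let $K$ consist of the transitions that $\hat M_1$ and $\hat M_2$ make on bits, each in its own copy.

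Fix a state $q$, a top symbol $\gamma$, and a bit or marker of copy $i$. Exactly one nonterminal $T_t$ of that copy with $t=(q,\gamma,\dots)$ derives this word, and $t$ describes the move of $\hat M_i$. By induction on the length of $u$, for $\hat M_i$ started in $q$ with $\gamma$ on top:

- $[q,\gamma,f]$ derives $u$ exactly when the machine pops this $\gamma$ on the last symbol of $u$, entering $f$;
- $\langle q,\gamma,f\rangle$ derives $u\,{\dashv}$ exactly when the machine reads $u$ without removing this $\gamma$, ending in $f$.

In both cases the derivation is unique. The first word determines $t$. After a push, the computation determines whether the pushed symbol is popped, and if so where and in which state.

It remains to count the applicable start rules (3). On a string of bits the colour never changes, so only the first rule of each copy can apply. That rule of copy $i$ applies exactly when $M_i$ accepts. By disjointness, there is at most one derivation.

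On a string in $U$, only the copy that owns the markers can apply. The runs from $(q_0,1)$ and $(q_0,2)$ differ only in colour before the first marker, and they coincide after it. They therefore end in the same state $f$. Exactly one rule in (3) has final state $f$, so the string has exactly one derivation.

A string with markers from both copies has no derivation. □

The grammars $G_{K'}$ with $K'\subseteq K$ are also unambiguous, since their derivations inject into those of $G_K$. So the target is reached from $G_\emptyset$ through unambiguous grammars only.

## 6 Grammar Induction

Let $\mathcal L_m=\mathcal L(Q_m)$, and let $N=m^{O(1)}$ be the size of its grammars. Note that $N\ge n$. For $x\in\{0,1\}^m$, let $e(x)$ be the sentence whose text has $w_j(c)=x_c$ for all $j$ and $c$, with zero fillers and a final $\dashv$.

**Definition 11.** A *sentence learner* receives $G_\emptyset$ and $E_R$, and hence knows the lexicon and the whole lattice. It faces an unknown unambiguous target $G\in\mathcal L_m$. It may:

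- ask whether any string is in $L(G)$;
- draw $e(x)$ for uniformly random $x$, labelled by membership in $L(G)$;
- submit a hypothesis, and receive either a misclassified string of length at most $N$ or the answer that none exists.

The learner *succeeds in time* $\tau(N)$ if the following holds for every target and every way of choosing counterexamples. With probability at least $3/4$, it outputs within $\tau(N)$ steps a hypothesis that classifies $e(x)$ correctly for at least $3/4$ of all $x$. A hypothesis is any program that runs within $\tau(N)$ steps on strings of length at most $N$.

This definition covers exact learning with membership and equivalence queries, and also PAC learning with membership queries.

**Theorem 3.** *Under Assumption P, no sentence learner succeeds in polynomial time. Under Assumption S, there is an $\varepsilon>0$ such that no sentence learner succeeds in time $2^{N^\varepsilon}$.*

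*Proof.* Take the family of Definition 5. Choose $m=\nu^{O(1)}$ to be at least $\nu$ and at least the size of its branching programs. Then $N\le\nu^b$ for some constant $b$. Suppose that a learner succeeds in time $\tau=\tau(N)$. Under P, let $\tau$ be polynomial. Under S, let $\tau=2^{N^\varepsilon}$ with $\varepsilon=\delta/(2b)$, so that $\tau\le 2^{\nu^{\delta/2}}$.

We build a distinguisher with oracle $F:\{0,1\}^\nu\to\{0,1\}$. Put $h(x)=F(x_1,\dots,x_\nu)$. The distinguisher constructs $G_\emptyset$ and $E_R$, which depend only on $m$. It runs the learner for at most $\tau$ steps, answering as follows.

- Membership queries are answered according to $(I_h\cup U)\,{\dashv}$. Each needs at most one call to $F$.
- Random examples are pairs $(e(x),h(x))$.
- A submitted hypothesis is tested on $\nu$ fresh random examples. If it misclassifies one, that example is returned. Otherwise the simulation stops and keeps this hypothesis.

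Let $H$ be the hypothesis kept or output, or a constant if there is none. The distinguisher draws a fresh $x$ and accepts if $H(e(x))=h(x)$. Its running time is polynomial in $\tau$ and $\nu$, so it is within the bound of the relevant assumption.

Suppose first that $F$ is a random function. The simulation makes at most $\nu\tau$ oracle calls. Unless the final point was among them, its value is independent of $H$. The acceptance probability is thus at most $1/2+\nu\tau2^{-\nu}=1/2+o(1)$.

Now fix any $F$ in the family, so that $h$ has a branching program with at most $m$ nodes. For the analysis only, draw a random key $\rho$. Theorems 1 and 2 give an unambiguous target $G^\rho\in\mathcal L_m$. It labels each $e(x)$ by $h(x)$, so all examples and counterexamples in the simulation are valid for $G^\rho$.

The simulation does not depend on $\rho$, and it contains at most $\tau$ membership queries. By Theorem 1 and a union bound, all their answers are correct for $G^\rho$, except with probability $\tau2^{-m}$. Outside this event, the simulation coincides, until it stops, with a legal interaction with the target $G^\rho$.

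The learner fails in that interaction with probability at most $1/4$. The probability that a hypothesis of error greater than $1/4$ passes its test is at most $\tau(3/4)^\nu$. Hence $H$ has error at most $1/4$ with probability at least

$$\tfrac34-\tau2^{-m}-\tau(3/4)^\nu=\tfrac34-o(1).$$

The distinguisher therefore accepts with probability at least $9/16-o(1)$. Its advantage is at least $1/16-o(1)$, which exceeds $1/20$ for large $\nu$. This contradicts the assumption. □

**Corollary 1.** *The same bounds hold for learning $L(M_1)\cup L(M_2)\subseteq\{0,1\}^*$ from examples, membership queries and equivalence queries, where $M_1,M_2$ are parsers with $N$ states and disjoint languages.*

*Proof.* Repeat the proof of Theorem 3 without $U$, the end marker and Theorem 2. □

Categories remove the difficulty entirely. For $t=(q,\gamma,a,r,o)\in\mathcal T$, the pair $(a,T_t)$ is a syntagma of $G_K$ exactly when $t\in K$. So one category judgment on a single word decides each generalization step.

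Some assumption is needed in Theorem 3. If P = NP, a grammar in $\mathcal L_m$ consistent with $O(N)$ random examples can be found in polynomial time. Since $|\mathcal L_m|\le2^N$, that grammar is accurate with high probability. Exhaustive search finds one in time $2^{O(N)}$, so the second bound of Theorem 3 is optimal up to the exponent of $N$.

## 7 Conclusions

We have proved that representative examples, unambiguity and a known lattice of parsing preserving grammars do not suffice for efficient induction from sentences. The generalization steps that category judgments decide one by one take time $2^{N^{\Omega(1)}}$ to learn from sentence judgments, under Assumption S. The obstacle already appears in the disjoint union of two deterministic languages.

The result is a worst-case bound, and its representative examples use words introduced for the purpose. We do not claim that the targets satisfy the conformity assumption of [Mur]. The construction also leaves two cases undecided: a single deterministic parser, and unambiguous grammars with arbitrarily long rules when every category can be queried.

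## A Example

Table 1 illustrates Procedure `Scan` with three active classes. Blocks are written as vectors indexed by class. All blocks before round $p$ are zero. We take $p$ odd and divisible by 3, so that $z_p=w_p(3)=0$. Bits recalled from the reservoir are underlined.

| Round | Class order | Block | Scanner 1 | Scanner 2 |
|---|---|---|---|---|
| $p$ | 1, 2, 3 | $(0,1,0)$ | records | recalls $(0,0,0)$, switches at class 2 |
| $p+1$ | 3, 2, 1 | $(1,1,0)$ | recalls $(0,1,0)$, switches at class 1 | recalls $(\underline0,1,0)$, switches at class 1 |
| $p+2$ | 1, 2, 3 | $(1,0,0)$ | recalls $(1,\underline0,\underline0)$, no switch | recalls $(1,\underline0,\underline0)$, no switch |

Table 1: The scanners merge after the first fault.

In round $p+1$, scanner 2 correctly recovers the bit that it consumed in round $p$. In round $p+2$, the reservoir no longer agrees with the preceding block, and both scanners miss the fault in class 2. This does no harm, because they make the same mistake. If the text ends here, scanner 1 has switched once and scanner 2 twice, so $M_1$ accepts and $M_2$ rejects.
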